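# Nearly Tight Bounds for Knapsack Core Algorithms with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beier and Vöcking showed that a core algorithm solves knapsack instances with uniformly random weights in expected time $(n/\delta)\,\mathrm{polylog}(n/\delta)$, where $\delta$ is the width of the noise in the profits. We determine how much of this result survives when the weights are arbitrary and the profits are independent numbers in $[0,1]$ with density at most $\phi=1/\delta$. By a core algorithm we mean a dynamic program that inserts items one at a time into a constant number of lists and prunes them by dominance and by relaxation bounds. For $1\le\phi\le2^{\sqrt n}$, the best expected running time that such an algorithm can guarantee is $\min\{n^2\phi^2,n^3\phi\}$, up to powers of $\log(n\phi)$.

The lower bound is unconditional and uses the profit distributions of Beier and Vöcking. It holds for every insertion order, even if the optimal value is known and sum-of-squares bounds of degree $\sqrt n/2000$ are free. We also show that the barrier is specific to these algorithms. Given $\phi$, a Monte Carlo algorithm finds the optimum for arbitrary weights in expected time $O(\min\{n^{7/4}\phi^{5/4},n^2\phi\}\log^2(n\phi))$. This improves the known bound of $O(n^3\phi)$.

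## 1 Introduction

In the 0/1 knapsack problem we are given weights $w_1,\dots,w_n>0$, profits $p_1,\dots,p_n\in[0,1]$ and a capacity $B$ with $0\le B<\sum_iw_i$. Writing $p(x)=\sum_ip_ix_i$ and $w(x)=\sum_iw_ix_i$, the task is to

$$\text{maximize } p(x)\quad\text{subject to } w(x)\le B,\ x\in\{0,1\}^n .$$

An instance is *$\phi$-smooth* if an adversary fixes the weights and the capacity, and the profits are then drawn independently from densities bounded by $\phi$.

Core algorithms go back to Balas and Zemel [1]. They solve the fractional problem and then search among the items on which it is nearly indifferent. Building on Lueker [13] and on Goldberg and Marchetti-Spaccamela [9], Beier and Vöcking [4] analyzed a core algorithm for uniformly random weights, a linear capacity and a Poisson number of items with mean $n$. Its expected running time is $O(n\,\mathrm{polylog}\,n)$ for uniform profits. It is $O(\frac n\delta\,\mathrm{polylog}\,\frac n\delta)$ for *$\delta$-correlated* profits, which are the weights plus uniform noise of width $\delta$. Both bounds have the form $n\phi\,\mathrm{polylog}(n\phi)$.

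In that analysis, the factor $n\phi$ comes from a count of dominating sets that is valid for adversarial weights. It is therefore natural to ask whether some core algorithm is this fast on all $\phi$-smooth instances. The implementation in [4] suggests three ways to improve on the analyzed algorithm: prune by bounds, use two lists, and let the insertion order depend on the profits.

The best bound that we know on the expected running time for $\phi$-smooth instances is $O(n^3\phi)$. It is due to Beier, Röglin, Rösner and Vöcking [2] and concerns the Nemhauser/Ullmann algorithm [17], which enumerates all dominating sets. Lower bounds on the number of these sets appear in [3, 6]. They count sets for all capacities at once and do not account for pruning by bounds. Chvátal [8] proved an exponential lower bound for algorithms that use both dominance and LP bounds, but his profits equal the weights and carry no noise.

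**Our contribution.** We show that the three improvements together cannot bring core algorithms close to $n\phi$. Keep the uniform or $\delta$-correlated profits, with $\delta\ge2^{-\sqrt n}$, but draw the weights from two short intervals. Then, for a suitable linear capacity, every core algorithm in the sense of Section 2.3 needs time

$$\Omega\!\left(\frac{\min\{n^2\phi^2,\;n^3\phi\}}{\log^6(n\phi)}\right)$$

with high probability (Theorem 4). For $\delta\ge1/n$ this is essentially the square of the bound in [4]. For smaller $\delta$ it is essentially the cost of enumerating all dominating sets.

The bound is tight up to the logarithms. Inserting the items in order of their distance from the Dantzig ray and pruning by the LP bound takes expected time $O(\min\{n^2\phi^2\log n,\,n^3\phi\})$ on every $\phi$-smooth instance (Theorem 9). This is the order that [4] implements but does not analyze.

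Finally, we give a Monte Carlo algorithm outside this class. Given $\phi$, it runs in expected time $O(\min\{n^{7/4}\phi^{5/4},n^2\phi\}\log^2(n\phi))$ and errs with polynomially small probability (Theorem 12). For polynomial $\phi$, and ignoring logarithms, it beats the lower bound by a factor between $n^{1/4}$ and $n$. For comparison, instances with integer profits up to $P$ can be solved in time $\tilde O(n^{3/2}P)$ [11] or $\tilde O(n+P^{1.835})$ [20]. Even if rounding the profits to $P=n\phi$ values always preserved the optimum, these bounds would be polynomially larger than ours.

Several ingredients are borrowed. Nearly equal weights are a standard source of difficult benchmarks [19]. The large integrality gap of our instances comes from Jeroslow's parity obstruction [12], which Grigoriev [10] extended to sums of squares. We also adapt a doubling argument of Lueker [14], the witness argument of [2], the random insertion order of He and Xu [11], and the isolation lemma [16, 5]. The main new step is a count of surviving partial solutions that is valid for all insertion orders at once.

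**Outline.** Section 2 collects tools and defines the class of algorithms. Section 3 proves the lower bound and Section 4 the nearly matching upper bound. Section 5 presents the faster algorithm. The proof of one probabilistic lemma is in the Appendix.

## 2 Tools and Techniques

Throughout, $n\ge2$ and

$$M=n\phi,\qquad s=\min\{n,\sqrt M\}.$$

Thus $s\ge\sqrt n$ and $s^2M=\min\{n^2\phi^2,n^3\phi\}$. Arithmetic on reals, drawing a uniform real, and rounding to $O(\log M)$ bits each cost one step. We ignore events of probability zero. In particular, different sets have different profits and different items have different profit-to-weight ratios.

### 2.1 The fractional solution

Pack the items in order of decreasing ratio $p_i/w_i$. The first item $b$ that does not fit is the *break item*, and its predecessors form the *break solution* $x^0$. Adding a fraction of $b$ gives the fractional optimum $\bar x$. Let $r=p_b/w_b$ be the slope of the *Dantzig ray*, and let $\mathrm{loss}(i)=|p_i-rw_i|$. Since $w(\bar x)=B$, every $x\in[0,1]^n$ satisfies the identity of [9],

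$$p(\bar x)-p(x)=r\,(B-w(x))+\sum_i\mathrm{loss}(i)\,|x_i-\bar x_i| . \tag{1}$$

Let $x^*$ be the integral optimum and $\Gamma=p(\bar x)-p(x^*)$ the integrality gap. Then $\Gamma\le p(\bar x)-p(x^0)\le1$.

For $\kappa\in\{0,1\}$, let $I^{i\kappa}$ be the instance obtained by deleting item $i$ and lowering the capacity by $\kappa w_i$. It does not depend on $p_i$. If $i\ne b$ and $x^0_i=\kappa$, then $I^{i\kappa}$ has the same break item, slope, losses and break solution on the remaining items. Pairs $(i,\kappa)$ for which $I^{i\kappa}$ has negative capacity, or room for all its items, never arise in this way and are omitted below.

**Lemma 1.** *In a $\phi$-smooth instance, $\Pr[i\ne b\text{ and }\mathrm{loss}(i)\le\tau]\le4\phi\tau$ for all $i$ and $\tau>0$.*

*Proof.* On this event, $p_i$ is within $\tau$ of $w_i$ times the slope of $I^{i0}$ or of $I^{i1}$. Both slopes are independent of $p_i$. □

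### 2.2 Dominating states and bounds

A *state* over $S\subseteq[n]$ is a vector $y\in\{0,1\}^S$. A state $y'$ over $S$ *dominates* $y$ if $w(y')\le w(y)$ and $p(y')\ge p(y)$. A state is *dominating* if no other state dominates it. The Nemhauser/Ullmann algorithm keeps the sorted list of dominating states and inserts a new item by a merge, in time linear in the length of the list.

**Lemma 2** (Brunsch and Röglin [7, Theorem 4]). *In a $\phi$-smooth instance, the number of dominating states over a fixed item set has second moment $O(n^4\phi^4)$.*

Hence the running time of the Nemhauser/Ullmann algorithm has second moment $O(M^6)$.

The *LP bound* $U(y)$ is the largest profit of a vector $x\in[0,1]^n$ that extends $y$ and satisfies $w(x)\le B$. We also allow a much stronger bound. Substitute $y$ for the variables in $S$, and consider linear functionals $\tilde{\mathbf E}$ on polynomials in the other variables, modulo $x_i^2=x_i$, such that

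$$\tilde{\mathbf E}[1]=1,\qquad \tilde{\mathbf E}[f^2]\ge0,\qquad \tilde{\mathbf E}[f^2(B-w(x))]\ge0\qquad\text{whenever }\deg f\le d .$$

The *sum-of-squares bound* $U_d(y)$ is the supremum of $\tilde{\mathbf E}[p(x)]$. Both bounds are $-\infty$ if their constraints are infeasible, and $U_d\le U$ for $d\ge1$. We fix $d=\lceil s/2000\rceil$.

**Lemma 3** (Grigoriev [10]). *Let $v\in(0,m)$ be real. On polynomials in $m$ Boolean variables define $\tilde{\mathbf E}[\prod_{i\in A}x_i]=\prod_{j=0}^{|A|-1}\frac{v-j}{m-j}$. Then $\tilde{\mathbf E}[f\cdot(\sum_ix_i-v)]=0$ if $\deg f<m$, and $\tilde{\mathbf E}[f^2]\ge0$ if $\deg f\le\min\{v,m-v\}$.*

### 2.3 Core algorithms

Call a state $y$ *live* if it is dominating and $U_d(y)>p(x^*)$. Restrictions of live states are live. So a dynamic program keeps every live state, provided that it discards a state only when the state is dominated or its bound is at most the profit of a feasible solution. Call item $i$ *undecided* if both states over $\{i\}$ are live. Such an item cannot be fixed by testing the bounds of its two values. By (1), it belongs to the core $\{i:\mathrm{loss}(i)\le\Gamma\}$ of [9].

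A *core algorithm with $k$ lists* chooses $k$ disjoint sequences of items that together contain all undecided items, except possibly the break item. The choice may depend on the instance in any way. For every prefix $S$ of every sequence, the algorithm builds a list that contains all live states over $S$. Its *work* is the total length of these lists, which is a lower bound on the time spent on the merges. Choosing the sequences, evaluating bounds and combining the final lists are free.

This class contains FastCore 2 and the two-list implementation of [4], the algorithm of Pisinger [18], and the Nemhauser/Ullmann algorithm.

## 3 A Lower Bound: Instances with Two Weight Clusters

Let $\varepsilon=1/(30n)$. In a *two-cluster instance* the items are independent, and

$$w_i=a_i+\varepsilon u_i ,$$

where the *class* $a_i$ is uniform in $\{\frac13,\frac23\}$ and $u_i$ is independent and uniform in $[0,1]$. The profits follow either of the two models of [4].

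- *Uniform:* $p_i$ is uniform in $[0,1]$ and independent of $w_i$. Here we put $\delta=1$.
- *$\delta$-correlated:* $p_i-w_i$ is uniform in $[-\delta/2,\delta/2]$ and independent of $w_i$, where $2^{-\sqrt n}\le\delta\le\frac12$.

The capacity $B$ is a point of $\frac16+\frac13\mathbb Z$ closest to the expected total weight of the items with $p_i>w_i$. Given the weights, the instance is $\phi$-smooth with $\phi=1/\delta$, and $p_i-w_i$ has density exactly $1/\delta$ on $[-\delta/4,\delta/4]$. We define $a(x)$ and $u(x)$ like $w(x)$.

We first describe the idea. Every integral solution wastes a constant amount of capacity, so $\Gamma$ is a constant. There are $\Theta(s)$ items near the Dantzig ray whose losses sum to much less than $\Gamma$. While most of them have not been inserted, the bounds cannot tell the choices on the others apart. Dominance then acts only between states with the same value of $a$, where it trades profit against $u$. These tradeoffs are governed by two multipliers, one for $w$ and one for $u$. Up to logarithms, we find $s^2$ pairs of multipliers with $M/s$ dominating states each, and this persists for $\Theta(s)$ insertions.

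**Theorem 4.** *Fix $k$. With probability $1-o(1)$ as $n\to\infty$, a two-cluster instance has the following property. Every core algorithm with $k$ lists has $\Omega(s)$ prefixes with $\Omega(sM/\log^6M)$ live states each. In particular, its work is $\Omega(\min\{n^2\phi^2,n^3\phi\}/\log^6(n\phi))$.*

*Proof.* We assume that $n$ is large, and we let constants depend on $k$. Put

$$\gamma=\frac1{100k},\qquad \sigma=\frac s{100},\qquad \ell=\frac\sigma M,\qquad t=\Big\lceil\frac{100\ln M}\gamma\Big\rceil,\qquad h=\frac tM,\qquad q=\Big\lfloor\frac{\gamma t}{12}\Big\rfloor .$$

Then $\ell\le\delta/100$ and $\sigma\ell\le10^{-4}$. If $M\le n^2$, then $t=O(\log n)$. Otherwise $s=n$ and $t=O(\sqrt n)$. In both cases $t=o(\sigma)$, that is, $h=o(\ell)$. Further, put

$$\Delta=4th,\qquad \zeta=\frac{\Delta}{\varepsilon/2+\ell/2000}.$$

The denominator is $\Theta(1/n+s/M)=\Theta(1/s)$, so $\zeta=\Theta(t^2s/M)$. Also $\zeta\ge1/M$.

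Write $z_i=p_i/w_i-1$ and $\rho=r-1$, so that $\mathrm{loss}(i)=w_i|z_i-\rho|$. A *price* is a pair $L=(\alpha,\mu)$ of integer multiples of $h$ with $|\alpha|\le\delta/10$ and $\ell/2000\le\mu\le\ell/1000$. It defines

$$g^L_i=p_i-(1+\alpha)w_i-\mu u_i,\qquad T_L=\{i:|g_i^L|\le h\}.$$

The next lemma contains everything we need about the randomness. It is proved in the Appendix.

**Lemma 5.** *There is a constant $\theta\in(0,1)$ such that the following hold with probability $1-o(1)$.*

1. *$|\rho|\le\delta n^{-1/4}$.*
2. *Uniformly over both classes $a$ and all intervals $I\subseteq[-\delta/4,\delta/4]$ of length at most $3\ell$, the number of items of class $a$ with $z_i\in I$ is $a|I|M/2+o(\sigma)$.*
3. *$|T_L|\le4t$ for every price $L$.*
4. *For every price $L$ and every $Q\subseteq T_L$ of size $q$, three of the numbers $u_i$, $i\in Q$, are pairwise at least $\theta$ apart. Moreover, among the subset sums of the numbers $u_i$, $i\in Q$, there are at least $\theta/(3\zeta)$ that are pairwise more than $\zeta$ apart.*

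Fix an instance with these properties. The rest of the argument is deterministic. Let

$$H=\{i:|z_i-\rho|\le\ell\},\qquad H'=\{i:|z_i-\rho|\le1.01\,\ell\}.$$

By part 2, $|H|=\sigma+o(\sigma)$ and $|H'\setminus H|=0.01\sigma+o(\sigma)$. On each side of $\rho$, the set $H$ has $\sigma/6+o(\sigma)$ items of class $\frac13$.

**Claim 6.** *Let $|S\cap H|\le\sigma/50$, and let $y$ be a state over $S$ that agrees with $x^0$ on $S\setminus H'$. If $y'$ dominates $y$ (possibly $y'=y$), then $U_d(y')>p(x^*)$ and $a(y')=a(y)$.*

*Proof.* The weight of an integral solution exceeds a multiple of $\frac13$ by at most $\frac1{30}$. A feasible one therefore leaves at least $\frac16-\frac1{30}$ of the capacity unused, and (1) gives $\Gamma>\frac18$.

Let $F$ consist of the items of class $\frac13$ in $H\setminus(S\cup\{b\})$. At least $0.14\sigma$ of them are in the break solution and at least $0.14\sigma$ are not. Define $\hat x$ to be $y$ on $S$, $x^0$ outside $S\cup F$, and $v/|F|$ on $F$, where $v$ is determined by $a(\hat x)=B-\frac1{30}$. We have $|a(x^0)-B|\le1$, and $y$ differs from $x^0$ on at most $0.03\sigma+o(\sigma)$ items. Hence $v$ is within $0.06\sigma+o(\sigma)$ of $\sum_{i\in F}x_i^0$, and

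$$\min\{v,|F|-v\}\ge0.07\sigma\ge d+1 .$$

Now $B-\frac1{30}\le w(\hat x)\le B$, and $\hat x$ agrees with $\bar x$ outside $H'$. The losses in $H'$ sum to at most $2\sigma\ell$. By (1),

$$p(\hat x)\ge p(\bar x)-\tfrac1{25}>p(x^*).$$

Apply Lemma 3 to the variables in $F$, and give all other variables their values in $\hat x$. The resulting functional has $\tilde{\mathbf E}[p(x)]=p(\hat x)$. Moreover,

$$B-w(x)=\frac13\Big(v-\sum_{i\in F}x_i\Big)+\varepsilon\sum_{i\in F}u_i(1-x_i)+c$$

for some number $c\ge0$. Since $f^2(1-x_i)=(f(1-x_i))^2$, Lemma 3 gives $\tilde{\mathbf E}[f^2(B-w(x))]\ge0$ for $\deg f\le d$. Replacing $y$ by $y'$ decreases neither $c$ nor the profit. Thus $U_d(y')>p(x^*)$.

Finally, apply (1) to $\hat x$ with $y$ replaced by $y'$. Its unused capacity is at most $1/(25r)$, so $0\le w(y)-w(y')\le\frac1{24}$. Therefore $|a(y)-a(y')|\le\frac1{24}+\frac1{30}<\frac13$, which forces $a(y)=a(y')$. □

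Taking $S=\{i\}$ shows that every item of $H$ is undecided. So one of the $k$ sequences contains more than $2\gamma\sigma$ items of $H$. This sequence has $\Omega(s)$ prefixes $S$ with

$$\gamma\sigma\le|S\cap H|\le2\gamma\sigma .$$

Fix any such $S$. It remains to find $\Omega(sM/t^6)$ live states over $S$. Call a price $L$ *near* if $|\alpha-\rho|\le1.004\,\ell$, and *good* if it is near and $|T_L\cap S|\ge\gamma t/6$.

**Claim 7.** *There are $\Omega(s^2/t^2)$ good prices.*

*Proof.* Fix one of the $\Omega(\ell/h)=\Omega(s/t)$ values of $\mu$. For $i\in S\cap H$, the expression $g_i^L$ vanishes at $\alpha=z_i-\mu u_i/w_i$, which is within $1.003\,\ell$ of $\rho$. Rounding $\alpha$ to a multiple of $h$ gives a near price with $i\in T_L$. Thus the numbers $|T_L\cap S|$, over the near prices with this $\mu$, sum to at least $\gamma\sigma$.

There are at most $3\sigma/t$ such prices, so those that are not good contribute at most $\gamma\sigma/2$. Each good one contributes at most $4t$. Hence at least $\gamma\sigma/(8t)$ of them are good. □

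For each good price $L$ we build a family $Y_L$ of states over $S$. Choose disjoint sets $Q_1,Q_2\subseteq T_L\cap S$ of size $q$, with all items of $Q_1$ in one class. Part 4 of Lemma 5 allows the following assignment.

- Pick *anchors* $i_1,i_2,i_3\in Q_1$ with $u_{i_1}+\theta\le u_{i_2}\le u_{i_3}-\theta$, and give them the values $1,0,1$.
- On $Q_2$, use any one of at least $\theta/(3\zeta)$ subsets whose $u$-sums are pairwise more than $\zeta$ apart.
- For every other $i\in S$, set $y_i=1$ exactly if $g^L_i>0$.

For $i\notin H'$, the number $g_i^L/w_i=(z_i-\rho)-(\alpha-\rho)-\mu u_i/w_i$ has the sign of $z_i-\rho$ and absolute value at least $0.003\,\ell$. Such an item is not in $T_L$ and receives its value in $x^0$. So Claim 6 applies to every $y\in Y_L$. Choose a dominating state $\pi(y)$ that dominates $y$. Then $\pi(y)$ is live and $a(\pi(y))=a(y)$.

**Claim 8.** *Each state equals $\pi(y)$ for only $O(t^2)$ pairs $(L,y)$ with $L$ good and $y\in Y_L$.*

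*Proof.* Define the *deficit* of a state at price $L$ by

$$D_L(y)=\sum_{i\in S}\big(\max\{g^L_i,0\}-g_i^Ly_i\big).$$

All its terms are nonnegative. For $y\in Y_L$ we have $D_L(y)\le|T_L|h\le\Delta$. Put $P=p(\pi(y))-p(y)$ and $V=u(y)-u(\pi(y))$. Both are nonnegative, because $w(y)-w(\pi(y))=\varepsilon V$. For every price $L'=(\alpha',\mu')$,

$$D_{L'}(y)-D_{L'}(\pi(y))=P+\big((1+\alpha')\varepsilon+\mu'\big)V . \tag{2}$$

For $L'=L$ the left side is at most $\Delta$, so $0\le V\le\zeta$. The $u$-values in $Y_L$ are more than $\zeta$ apart, so $\pi$ is injective on $Y_L$. The coefficient of $V$ in (2) varies by at most a factor of two over all prices. Hence (2) lies in $[0,2\Delta]$ for every $L'$.

Now suppose that $\pi(y)=\pi(y')$ with $y\in Y_L$ and $y'\in Y_{L'}$. Then

$$D_{L'}(y)\le D_{L'}(\pi(y'))+2\Delta\le D_{L'}(y')+2\Delta\le3\Delta .$$

On the anchors of $L$ this gives $g^{L'}_{i_1},g^{L'}_{i_3}\ge-3\Delta$ and $g^{L'}_{i_2}\le3\Delta$. Let $a$ be their class. For each anchor, $g_i^{L'}-g_i^L=\psi(u_i)$, where

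$$\psi(u)=(\alpha-\alpha')(a+\varepsilon u)+(\mu-\mu')u .$$

Since $|g_i^L|\le h\le\Delta$, the affine function $\psi+4\Delta$ is nonnegative at $u_{i_1}$ and $u_{i_3}$, and at most $8\Delta$ at $u_{i_2}$. The point $u_{i_2}$ is a convex combination of the other two with both coefficients at least $\theta$. So $\psi+4\Delta$ is at most $8\Delta/\theta$ at $u_{i_1}$ and $u_{i_3}$.

These two points are at least $2\theta$ apart, so the constant term and the slope of $\psi$ are $O(\Delta)$. The constant term gives $|\alpha-\alpha'|=O(\Delta)$, and the slope then gives $|\mu-\mu'|=O(\Delta)$. This leaves $O((\Delta/h)^2)=O(t^2)$ choices for $L'$, each with at most one $y'$. □

By Claims 7 and 8, the number of live states over $S$ is

$$\Omega\Big(\frac{s^2}{t^2}\cdot\frac1\zeta\cdot\frac1{t^2}\Big)=\Omega\Big(\frac{sM}{t^6}\Big).$$

This proves Theorem 4. □

The theorem does not cover algorithms that branch on different items for different states. Nor does it cover integer rounding cuts such as $a(x)\le B-\frac16$, or hybrid codes such as [15] that go beyond the rules of Section 2.3.

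## 4 Algorithm LossOrder: Meeting the Lower Bound

Algorithm LossOrder uses one list. It inserts the items other than $b$ in order of increasing loss, and inserts $b$ last. After each merge it deletes the states with $U(y)<p(x^0)$. It returns the most profitable state of the final list.

The reason for its speed is that the remaining items become more and more costly to change. So the profits of the surviving states lie in a shrinking window, and there are $O(M)$ dominating states per unit of profit on average. The difficulty is that both the order and the window depend on the profits. We handle this with the instances $I^{i\kappa}$.

**Theorem 9.** *LossOrder always returns an optimal solution. On every $\phi$-smooth instance its expected running time is $O(\min\{n^2\phi^2\log n,\,n^3\phi\})$.*

*Proof.* Let $\lambda_1<\dots<\lambda_{n-1}$ be the losses of the items other than $b$, and put $\lambda_n=\infty$. Let $S_j$ consist of the first $j$ items inserted, and let $\mathcal P_j$ be the set of dominating states over $S_j$ with $U(y)\ge p(x^0)$.

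The list after step $j$ is exactly $\mathcal P_j$. Indeed, every member of $\mathcal P_j$ restricts to a member of $\mathcal P_{j-1}$, so it is generated. Any other state that passes the test is dominated by a member of $\mathcal P_j$, since passing to a dominating state cannot lower $U$. In particular, $x^*$ is in the final list.

After one sort by ratio, all LP bounds in a step can be evaluated by one simultaneous scan of the list and the remaining items. The running time is therefore $O(n^2+\sum_{j<n}|\mathcal P_j|)$.

For $0\le j<n$, put $W_j=\min\{n,1+1/\lambda_{j+1}\}$. Every $y\in\mathcal P_j$ satisfies

$$|p(y)-p(x^0|_{S_j})|\le W_j . \tag{3}$$

To see this, let $x$ attain $U(y)$. Then $0\le p(x)-p(x^0)\le1$, and item $b$ contributes between $0$ and $1$ to this difference. By (1), the other items outside $S_j$ satisfy $\sum|x_i-x_i^0|\le1/\lambda_{j+1}$. The bound $n$ is trivial.

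Let $S_j^{i\kappa}$ and $W_j^{i\kappa}$ be the same objects for $I^{i\kappa}$, with the same cap $n$.

**Claim 10.** *For $1\le j<n$, we have $\mathbf E|\mathcal P_j|\le n+1+5\phi\sum_{i,\kappa}\mathbf E[W^{i\kappa}_{j-1}]$.*

*Proof.* For a nonempty dominating state $y$, let $y^-$ be the most profitable strictly lighter state over the same items. Then $p(y)-1\le p(y^-)<p(y)$, where the first inequality follows by removing one item. The intervals $(p(y^-),p(y)]$ of different dominating states are disjoint.

At most $n+1$ states contain fewer than two items. Let $y\in\mathcal P_j$ be any other state. As $p(y^-)<p(y)$, some item $i$ is in $y$ and not in $y^-$. Let $z$ be the restriction of $y$ to $S_j\setminus\{i\}$. It is nonempty and dominating. With $\kappa=x_i^0$, we have $S_j\setminus\{i\}=S^{i\kappa}_{j-1}$ and $W_j=W_{j-1}^{i\kappa}$. By (3), $p(z)$ is within $W_{j-1}^{i\kappa}+1$ of the profit of the break solution of $I^{i\kappa}$ on $S_{j-1}^{i\kappa}$.

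Let $\beta(z)$ be the largest profit of a state over $S^{i\kappa}_{j-1}$ of weight less than $w(z)+w_i$. Since $y^-$ omits $i$, we have $p(y^-)=\beta(z)$. Adding $i$ to $z^-$ gives a state strictly lighter than $y$. Hence

$$p(z^-)+p_i\le\beta(z)<p(z)+p_i . \tag{4}$$

Now fix $i$, $\kappa$ and all profits except $p_i$. This fixes $S^{i\kappa}_{j-1}$, its dominating states, the window for $p(z)$, and the function $\beta$. For each $z$, condition (4) has probability at most $\phi\,(p(z)-p(z^-))$. Over all $z$ in the window, these differences sum to at most $2W^{i\kappa}_{j-1}+3\le5W^{i\kappa}_{j-1}$. Since $(i,\kappa,z)$ determines $y$, the claim follows. □

Applying Lemma 1 to $I^{i\kappa}$ gives

$$\sum_{j=1}^{n-1}\mathbf E[W_{j-1}^{i\kappa}]\le n+n\int_0^n\min\Big\{1,\frac{4\phi}v\Big\}dv=O(\min\{n^2,M\log n\}).$$

Summing Claim 10 over $j$ yields $\sum_{j<n}\mathbf E|\mathcal P_j|=O(M\min\{n^2,M\log n\})$. This proves Theorem 9. □

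By averaging, Theorem 4 also holds for some fixed weight vector. We obtain the following.

**Corollary 11.** *Fix $k$ and let $1\le\phi\le2^{\sqrt n}$. The smallest expected work that a core algorithm with $k$ lists can guarantee on all $\phi$-smooth instances is $\min\{n^2\phi^2,n^3\phi\}$, up to powers of $\log(n\phi)$.*

## 5 Algorithm Refine: Going Below the Lower Bound

On two-cluster instances, the loss of an item is a poor estimate of what it costs to change that item. The true cost is the *regret*

$$\mathrm{reg}(i)=p(x^*)-\max\{p(x):x\in\{0,1\}^n,\ w(x)\le B,\ x_i\ne x_i^*\}.$$

When it is finite, the regret is the distance of $p_i$ from a threshold determined by the other profits. This gives the isolation bound [16, 5]

$$\Pr[\mathrm{reg}(i)\le\tau]\le2\phi\tau . \tag{5}$$

Like the adaptive rounding of [5], our algorithm solves rounded problems of increasing precision. The difference is that it uses each rounded problem to fix the items of large regret. By (5), the number of free items then falls at the rate at which the tables grow.

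Fix a constant $c\ge8$. Let $J=\lceil c\log_2M\rceil$ and $R=\lceil C\sqrt{s\log M}\rceil$, where $C$ is large in terms of $c$. Initially all items are *free*. For $j=0,\dots,J$, algorithm Refine performs the following round with $\eta=2^{-j}$ and fresh randomness.

1. Round each $p_i$ independently to a neighboring multiple $\tilde p_i$ of $\eta$, with mean $p_i$. Give each item an independent uniform time $\tau_i\in[0,1]$.
2. Call $x\in\{0,1\}^n$ *admissible* if $w(x)\le B$, $x$ has the fixed values on the fixed items, and every free item $l$ satisfies
$$\Big|\sum_{i:\tau_i\le\tau_l}\tilde p_i(x_i-x_i^0)\Big|\le R . \tag{6}$$
Find an admissible $\tilde x$ that maximizes $\tilde p$.
3. Call an admissible $x$ *competitive* if $\tilde p(x-x^0)\ge p(\tilde x-x^0)-\eta R$. Fix every free item on which all competitive solutions agree.

If there is no admissible or no competitive solution, the algorithm reports failure. If all items are fixed after the last round, it returns their values. Otherwise it runs the Nemhauser/Ullmann algorithm on the whole instance.

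**Theorem 12.** *Fix $c\ge8$ and suppose that $\phi$ is given. On every $\phi$-smooth instance, Refine returns the optimum with probability at least $1-(n\phi)^{-c}$ over the profits and its own choices. Its expected running time is*

$$O(M\sqrt{ns}\,\log^2M)=O\big(\min\{n^{7/4}\phi^{5/4},n^2\phi\}\log^2(n\phi)\big).$$

*Proof.* We first show that a round with $m$ free items takes time $O(n\log n+mR/\eta)$. Build a layered graph with one layer for each free item, in order of time. The nodes of a layer are the $O(R/\eta)$ permitted values of the sum in (6). An edge chooses the value $x_l$ of the next free item and has length $w_lx_l$. Fixed items only shift the sums and lower the capacity by known amounts.

The last node of a path determines $\tilde p(x-x^0)$, so a forward shortest-path pass finds $\tilde x$. Next run a backward pass from the last nodes that meet the threshold of step 3. Together, the two passes tell for every edge whether it lies on a competitive solution.

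Put $e=\tilde p-p$. Call a round *lucky* if $|e(x^*-x^0)|\le\eta R/3$ and $x^*$ satisfies (6) for all $l\in[n]$.

**Claim 13.** *With probability at least $1-2^{-J}$, all rounds are lucky.*

*Proof.* Let $K$ be the number of items on which $x^*$ and $x^0$ differ. By (1), at most $\sqrt M$ of them have loss above $M^{-1/2}$. Fix a candidate $b'$ for the break item and condition on its profit. The number of $i\ne b'$ with $|p_i-p_{b'}w_i/w_{b'}|\le M^{-1/2}$ is a sum of independent indicators with mean at most $2\sqrt M$. A Chernoff bound and a union bound over $b'$ give $K=O(\sqrt M)$ with probability at least $1-2^{-J-1}$, with a constant depending on $c$. As $K\le n$, this means $K=O(s)$.

Fix such profits. By Hoeffding's inequality, the first condition fails in a given round with probability at most $2\exp(-\Omega(R^2/s))$. Suppose that it holds, and condition on $\tilde p$ and $\tau_l$. For $x^*$, the sum in (6) has at most $K$ nonzero terms, which are independent and bounded by $1$. Its mean is

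$$(1-\tau_l)\,\tilde p_l(x_l^*-x_l^0)+\tau_l\,\tilde p(x^*-x^0),$$

which has absolute value at most $1+R/3$. So (6) also fails with probability at most $2\exp(-\Omega(R^2/s))$. For large $C$, a union bound over all items and rounds completes the proof. □

If all rounds are lucky, then by induction $x^*$ is admissible in each of them. It is also competitive, because $p(x^*)\ge p(\tilde x)$. Hence every item is fixed to its value in $x^*$, which proves the bound on the error probability.

To bound the number of free items, we must control how much the rounding can favor other solutions. For a feasible integral $x$, write $G(x)=p(x^*)-p(x)$, and let

$$Z=\max_x\big(e(x-x^*)-G(x)/2\big)\ge0 ,$$

where the maximum ranges over all such $x$, regardless of which items are fixed.

**Claim 14.** $\mathbf E[Z]\le4M\eta^2$.

*Proof.* Let $\mathrm{opt}(v)$ be the optimal value for the profit vector $v\in\mathbb R^n$. Then $2Z=\mathrm{opt}(p+2e)-\mathrm{opt}(p)-2e(x^*)$, and the last term has mean zero.

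Pass from $p$ to $p+2e$ one coordinate at a time, as in Lindeberg's method. As a function of coordinate $i$, the optimal value is either constant or a constant plus $\max\{v_i-\vartheta,0\}$, where $\vartheta$ is independent of $(p_i,e_i)$. Since $\mathbf E[e_i\mid p_i]=0$, the conditional expected change is zero unless $|p_i-\vartheta|<2\eta$. This event has probability at most $4\phi\eta$, and the change is always at most $2\eta$. Summing over $i$ gives $2\mathbf E[Z]\le8M\eta^2$. □

Suppose that all rounds are lucky. From $\tilde p(\tilde x)\ge\tilde p(x^*)$ we get $G(\tilde x)\le e(\tilde x-x^*)\le Z+G(\tilde x)/2$, so $G(\tilde x)\le2Z$. A competitive $x$ therefore satisfies

$$G(x)\le G(\tilde x)+e(x-x^*)+e(x^*-x^0)+\eta R\le3Z+G(x)/2+2\eta R .$$

If item $i$ stays free, some competitive solution differs from $x^*$ on $i$. Hence $\mathrm{reg}(i)\le6Z+4\eta R$. By (5), Claims 13 and 14, and Markov's inequality, the unconditional expected number of items that are free after the round is at most

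$$n2^{-J}+n\Pr[Z>\eta\sqrt n]+2M(6\eta\sqrt n+4\eta R)=O\big(M\eta\sqrt{n\log M}\big). \tag{7}$$

The next round thus takes expected time $O(MR\sqrt{n\log M})=O(M\sqrt{ns}\log M)$. Round $0$ takes time $O(n\log n+nR)$, and there are $O(\log M)$ rounds.

By (7), the Nemhauser/Ullmann algorithm is called with probability $O(M^{2-c})$. By Lemma 2 and the Cauchy–Schwarz inequality, it contributes $O(\sqrt{M^6M^{2-c}})=O(1)$ to the expected time. This proves Theorem 12. □

We do not know whether some algorithm achieves expected time $n\phi\,\mathrm{polylog}(n\phi)$ for arbitrary weights. By Theorem 4, it cannot be a core algorithm in the sense of Section 2.3.

## A Proof of Lemma 5

Given $w_i$, the variable $z_i$ has density $w_i/\delta$ on $[-\delta/4,\delta/4]$.

*Part 1.* The items with $z_i>\delta n^{-1/4}$ have expected total weight $B-\Omega(n^{3/4})$. Those with $z_i>-\delta n^{-1/4}$ have expected total weight $B+\Omega(n^{3/4})$. By Hoeffding's inequality, with probability $1-o(1)$ the first set fits and the second does not. The break item then has $|z_b|\le\delta n^{-1/4}$.

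*Part 2.* For a fixed interval, the count is binomial with mean $(a+\varepsilon/2)|I|M/2=O(\sigma)$. Apply Chernoff's bound to the $O(n^2)$ intervals of length at most $4\ell$ whose endpoints lie on a grid of mesh $\Theta(1/M)$ in $[-\delta/4,\delta/4]$. With probability $1-o(1)$, all deviations are $O(\sqrt{\sigma\log n})=o(\sigma)$. Every other interval lies between two grid intervals, the inner one possibly empty, whose means differ by $O(1)$.

*Part 3.* There are at most $n^2$ prices. For each of them, $|\alpha w_i+\mu u_i|+h\le\delta/4$. So, whatever its weight, item $i$ belongs to $T_L$ with probability exactly $2h/\delta=2t/n$. It follows that $T_L$ is independent of all the weights, and that $\Pr[|T_L|>4t]\le\exp(-2t/3)=o(n^{-2})$.

*Part 4.* Fix $L$ and condition on a set $T_L$ of size at most $4t$. The $u_i$ remain independent and uniform. Fix one of the at most $2^{4t}$ sets $Q$, and denote its values by $u_1,\dots,u_q$.

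If no three of them are pairwise at least $\theta$ apart, then there are two of them such that every value is within $\theta$ of one of the two. This has probability at most $q^2(4\theta)^{q-2}$.

For the subset sums, let $A_0=[0,\zeta]$ and $A_j=A_{j-1}\cup(A_{j-1}+u_j)$, and write $|A|$ for Lebesgue measure. Call step $j$ *bad* if $|A_{j-1}|\le\theta$ and $|A_j|<\frac32|A_{j-1}|$. Given the earlier values,

$$\mathbf E\,|A_{j-1}\cap(A_{j-1}+u_j)|\le\int_{\mathbb R}|A_{j-1}\cap(A_{j-1}+v)|\,dv=|A_{j-1}|^2 .$$

By Markov's inequality, each step is bad with conditional probability at most $2\theta$. If $|A_q|\le\theta$, then at most $\log_{3/2}(1/\zeta)\le\log_{3/2}M\le q/2$ steps are not bad. Hence

$$\Pr[\,|A_q|\le\theta\,]\le2^q(2\theta)^{q/2}.$$

Suppose instead that $|A_q|>\theta$. Take a maximal family of subset sums that are pairwise more than $\zeta$ apart. Every subset sum is within $\zeta$ of a member of this family, so $A_q$ is covered by one interval of length $3\zeta$ per member. The family therefore has at least $\theta/(3\zeta)$ members.

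Since $q\ge\gamma t/13$, we can choose $\theta$, depending only on $\gamma$, so that both failure probabilities are at most $2^{-5t}$. A union bound over $Q$ and $L$ gives a total of at most $2n^22^{-t}=o(1)$. □
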